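# Repelling-Attracting Hamiltonian Monte Carlo Removes the Saddles from the Arrhenius Law

Claude

*Autonomous unpublished manuscript*

**Abstract.** Repelling-Attracting Hamiltonian Monte Carlo (RAHMC) moves between modes by running Hamiltonian dynamics first with negative and then with positive friction. We give what appear to be the first convergence rates for this sampler, all for the leapfrog algorithm with its Metropolis test. For a target proportional to $e^{-\beta U}$, with $U$ a confining Morse function, the best spectral gap over all trajectory lengths has exponential order $e^{-\beta h}$. The exponent $h$ is read off a connected graph on the local minima, and is always a difference between the heights of two *minima*. For all double wells, and for any number of equally deep wells, the gap is therefore bounded below uniformly in $\beta$, with a fixed step size and $O(\log\beta)$ gradient evaluations per iteration. A three-well example shows that $h$ can be positive. Postponing the Metropolis test removes this obstruction and gives a temperature-independent gap for every such potential. Finally, on well-separated isotropic Gaussian mixtures, RAHMC combined with local moves has a relaxation time polynomial in the dimension, the inverse smallest weight, and the logarithm of the distance between the means.

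## 1. Introduction

Suppose that we wish to sample from
$$\pi(q)\propto \exp(-\beta U(q)),\qquad q\in\mathbb R^d,$$
where $U$ has several local minima, $\beta$ is large, and only $U$ and $\nabla U$ can be evaluated. Local samplers obey the Arrhenius law: their relaxation time grows like $e^{\beta\Delta}$, where $\Delta$ is the height of a saddle above a well. Hamiltonian Monte Carlo (HMC) suffers in the same way, because its trajectories conserve energy (Mangoubi et al., 2018).

Vishwanath and Tak (2024) proposed RAHMC as a remedy. Negative friction drives the particle out of its well, and positive friction then lets it settle, possibly elsewhere. The construction is closely related to the tempered trajectories of Neal (2011, Section 5.5.7) and Park (2021). Vishwanath and Tak showed that the sampler is valid, reported good mixing in up to a hundred dimensions, and left its convergence theory open. In contrast, Eichhorn et al. (2026) found prohibitive energy errors in lattice gauge theory.

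The basic question is whether RAHMC really overcomes energy barriers. A successful trajectory must climb to an energy of order one, and then end at most $O(1/\beta)$ above its initial energy. The motion in between is deterministic, may be chaotic, and is never brought to equilibrium, so the usual analysis of tempering does not apply. We prove the following.

- We determine the Arrhenius exponent of RAHMC (Theorem 2). It vanishes for every double well and for equally deep wells, however high the barriers. In these cases the spectral gap is of order one.
- Trajectories of length of order $\log\beta$ are both sufficient and necessary for this (Proposition 3). There is also a three-well potential on which no length works (Proposition 4).
- Applying one Metropolis test to a random number of trajectories gives a gap of order one for every confining Morse potential, still at cost $O(\log\beta)$ (Theorem 5).
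- On well-separated Gaussian mixtures with arbitrarily many components, RAHMC moves between components in polynomial time. A resonant choice of step size makes this time independent of the dimension (Theorem 6).

**Notations.** We write $z=(q,p)$, $F(q,p)=(q,-p)$ and $H(z)=U(q)+|p|^2/2$. The probability density proportional to $e^{-\beta H}$ is $\mu$. A function of $q$ is also regarded as a function of $z$, and $\operatorname{av}_O f$ is the Lebesgue average of $f$ over $O$. For a $\pi$-reversible kernel $K$,
$$\mathcal E_K(f)=\tfrac12\iint (f(q)-f(q'))^2K(q,dq')\pi(dq),\qquad \operatorname{Gap}(K)=\inf_f\frac{\mathcal E_K(f)}{\operatorname{Var}_\pi f}.$$
The positive constants $c,C$ may change from line to line and never depend on $\beta$.

## 2. Background

### 2.1 Repelling-Attracting Hamiltonian Monte Carlo

Fix a friction $\gamma>0$ and a step size $\epsilon>0$, and put $\rho=e^{-\gamma\epsilon/2}$. One attracting leapfrog step $\Phi(q,p)=(q',p')$ is
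$$v=\rho p-\tfrac\epsilon2\nabla U(q),\qquad q'=q+\epsilon v,\qquad p'=\rho\big(v-\tfrac\epsilon2\nabla U(q')\big).\tag{1}$$
The repelling step, in which $\gamma$ is replaced by $-\gamma$, is $F\Phi^{-1}F$. Up to momentum flips at the two ends, which do not affect the chain, $n$ repelling steps followed by $n$ attracting steps give the involution
$$\Psi_n=\Phi^nF\Phi^{-n}.$$
The kernel $K_n$ draws $p\sim\mathcal N(0,\beta^{-1}I)$ and moves to the position of $\Psi_nz$ with probability $\min\{1,e^{-\beta(H(\Psi_nz)-H(z))}\}$. This is Algorithm 1 of Vishwanath and Tak (2024), with $2n$ leapfrog steps and mass matrix $\beta I$, written in terms of the velocity. We abbreviate $\mathcal E_{K_n}$ to $\mathcal E_n$.

### 2.2 Key Properties of the Attracting Step

**(P1) Heavy ball.** Along an orbit of $\Phi$, the velocities $v_j=(q_{j+1}-q_j)/\epsilon$ satisfy
$$v_j=\rho^2v_{j-1}-\tfrac\epsilon2(1+\rho^2)\nabla U(q_j).\tag{2}$$
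This is Polyak's heavy-ball method; see França et al. (2020).

**(P2) Volume contraction.** The map $\Phi$ multiplies volume by $\rho^{2d}$.

**(P3) Midpoint formula.** A trajectory with midpoint $y$ joins $\Phi^ny$ to $\Phi^nFy$. Hence, by (P2),
$$\mathcal E_n(f)=\tfrac12\rho^{2dn}\int\big(f(\Phi^ny)-f(\Phi^nFy)\big)^2\min\{\mu(\Phi^ny),\mu(\Phi^nFy)\}\,dy.\tag{3}$$

### 2.3 Existing Guarantees for Multimodal Targets

Earlier work falls into three groups: (i) tempering at low temperature, (ii) tempering for mixtures, and (iii) methods based on optimization or dissipation.

In the first group, the published bounds known to us are polynomial in $\beta$. For double wells, Son (2026) bounds the gaps of parallel and simulated tempering below by multiples of $\beta^{-11}$ and $\beta^{-12}$. Han et al. (2025) obtain a cost of roughly $\beta^4$ for sequential Monte Carlo, and Agarwal et al. (2026) obtain $\beta^2$ for annealed importance sampling.

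In the second group, Ge et al. (2018) prove polynomial bounds for simulated tempering on location mixtures. For fixed weights and means at distance at most $D$, Zhou (2025) obtains $O(d^2\log^2D)$ iterations, given estimates of the normalizing constants along the temperature ladder.

In the third group, Tjelmeland and Hegstad (2001) and Pompe et al. (2020) locate modes and fit local approximations to them. Such methods can also be cheap at low temperature, but RAHMC fits and stores nothing. Rotskoff and Vanden-Eijnden (2019) and Thin et al. (2021) use (P2) for importance sampling along dissipative orbits.

## 3. Spectral Gaps of RAHMC

In Sections 3.1–3.3 we make two assumptions.

**(A1)** The potential $U$ is $C^3$, with $\min U=0$, $\|\nabla^2U\|\le\Lambda$ and $\liminf_{|q|\to\infty}|\nabla U(q)|>0$. All its critical points are nondegenerate.

**(A2)** If $\lambda$ is the smallest Hessian eigenvalue at the local minima, then $\gamma<2\sqrt\lambda$ and $\epsilon\le\gamma/(20\Lambda)$.

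There are finitely many local minima $m_1,\dots,m_k$. Put $z_i=(m_i,0)$ and $U_i=U(m_i)$, with $U_1=0$. Constants may depend on $U,\gamma,\epsilon$, and all estimates are for sufficiently large $\beta$. Neither $\gamma$ nor $\epsilon$ varies with $\beta$.

### 3.1 Motivation

Under (A2), every well is underdamped. Orbits of $\Phi$ then approach every minimum at the same rate $\rho^n$, whatever its shape. After
$$n_\beta=\Big\lceil\frac{\log\beta}{\gamma\epsilon}\Big\rceil$$
steps, they lie within $O(\beta^{-1/2})$ of a minimum, which is the scale of $\mu$. By (3), what matters is which minima attract $y$ and $Fy$.

Let $B_i=\{y:\Phi^ny\to z_i\}$. The **flip graph** has vertices $1,\dots,k$, and joins $i\ne j$ when $B_i\cap FB_j\neq\emptyset$. In words, a ball thrown from some point comes to rest at $m_i$, and the ball thrown with the opposite velocity comes to rest at $m_j$.

**Proposition 1.** *Under (A1)–(A2), the flip graph is connected.*

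### 3.2 The Arrhenius Exponent

Define
$$u_i=\min_{\text{paths from }i\text{ to }1}\ \max_{j\text{ on the path}}U_j,\qquad h=\max_i\,(u_i-U_i),$$
where the paths lie in the flip graph and include their endpoints. This is the critical height of Holley and Stroock (1988), computed on a graph that contains no saddles.

**Theorem 2.** *Under (A1)–(A2),*
$$\operatorname{Gap}\big(\tfrac12K_1+\tfrac12K_{n_\beta}\big)\ge c\,e^{-\beta h}.$$
*Conversely, every mixture $K$ of the kernels $K_n$, with weights that may depend on $\beta$, satisfies*
$$\operatorname{Gap}(K)\le C\beta^de^{-\beta h}.$$

**Remark.**

(i) By Proposition 1, $h=0$ if $k\le2$, whatever the depths and shapes of the wells. Also $h=0$ if all the minima have equal height, as when they are copies of one mode under label switching.

(ii) When $h=0$, start the lazy chain from $\pi$ conditioned on one deepest well. This law has bounded $\chi^2$-divergence from $\pi$. Total variation error $\delta$ is therefore reached with $O(\log\beta\,\log(1/\delta))$ gradient evaluations.

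The length $n_\beta$ is the shortest possible, up to an additive constant.

**Proposition 3.** *Under (A1)–(A2) with $k\ge2$, every mixture $K$ of $K_1,\dots,K_n$ satisfies $\operatorname{Gap}(K)\le C\exp(-c\beta e^{-\gamma\epsilon n})$, with $c,C$ independent of $n$.*

The flip graph need not be complete, and so RAHMC can fail.

**Proposition 4.** *For every sufficiently small $\gamma$, there is a potential on $\mathbb R$ with three minima such that (A1)–(A2) hold and $h=1$ for all sufficiently small $\epsilon$.*

### 3.3 Delaying the Metropolis Test

In Proposition 4, two deep wells communicate only through a shallow one, where the Metropolis test refuses to stop. We can pass through the shallow well by postponing the test. Define a kernel $K^{\rm del}$, started at $q_0$, as follows.

1. Draw $J\ge1$ with $\mathbb P(J=j)=2^{-j}$.
2. For $j=1,\dots,J$, draw $n_j$ uniformly from $\{1,n_\beta\}$ and $p_j\sim\mathcal N(0,\beta^{-1}I)$. Set $(q_j,p_j')=\Psi_{n_j}(q_{j-1},p_j)$.
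3. Accept $q_J$ with probability $\min\{1,e^{-\beta\Delta}\}$, where $\Delta=\sum_j[H(q_j,p_j')-H(q_{j-1},p_j)]$.

Testing the accumulated energy error of a path is a known device (Nilmeier et al., 2011; Riou-Durand and Vogrinc, 2022). Here it removes the last dependence of the gap on the temperature.

**Theorem 5.** *Under (A1)–(A2), the kernel $K^{\rm del}$ is $\pi$-reversible, takes $2(n_\beta+1)$ leapfrog steps on average, and satisfies $\operatorname{Gap}(K^{\rm del})\ge c$.*

### 3.4 Gaussian Mixtures in High Dimensions

The constants above depend on $U$, and so on $d$. For mixtures we can control this dependence. Let $\beta=1$ and $U=-\log\pi$, where
$$\pi=\sum_{i=1}^kw_i\pi_i,\qquad \pi_i=\mathcal N(m_i,I_d),\qquad k\ge2,\qquad w=\min_iw_i.$$
Suppose that $\ell\le|m_i-m_j|\le D$ for $i\neq j$. We no longer assume (A1)–(A2).

**Theorem 6.** *There is an absolute constant $M_0$ with the following property. Let $M\ge\max\{M_0,1/w,\log D\}$, and suppose that*
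$$\ell\ge M^{200},\qquad \gamma\le M^{-25},\qquad M^{-30}\le\epsilon\le\gamma/2.$$
*Let $n_0\le4/\epsilon$ be a positive integer. Let $\bar K$ be the average of $K_n$ over the positive multiples $n$ of $n_0$ with $\gamma\epsilon n\le3\log D$. Assume that either*

*(a) $d\le M$, or*

*(b) $d$ is arbitrary and $(1-\epsilon^2/2)\cosh(\gamma\epsilon/2)=\cos(\pi/n_0)$.*

*Then, for all $f\in L^2(\pi)$,*
$$\operatorname{Var}_\pi f\le M^{200}\Big(\mathcal E_{\bar K}(f)+\sum_iw_i\operatorname{Var}_{\pi_i}f\Big).\tag{4}$$

The last term in (4) concerns only mixing within components. Let $K^{\rm rw}$ be random-walk Metropolis with proposal covariance $I_d/d$. For a standard Gaussian target, its gap is at least $c/d$ with $c$ absolute (Andrieu et al., 2024). As in Madras and Randall (2002), the inequality
$$\min\{\pi(q),\pi(q')\}\ge\sum_iw_i\min\{\pi_i(q),\pi_i(q')\}$$
gives $\mathcal E_{K^{\rm rw}}(f)\ge(c/d)\sum_iw_i\operatorname{Var}_{\pi_i}f$. Therefore
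$$\operatorname{Gap}\big(\tfrac12\bar K+\tfrac12K^{\rm rw}\big)\ge\frac{c}{d\,M^{200}},$$
and each iteration takes at most $M^{62}$ leapfrog steps.

**Remark.**

(i) Condition (b) can always be met. Take $\gamma=M^{-25}$ and $n_0=\lceil M^{28}\rceil$, and solve for $\epsilon\approx\pi/n_0$.

(ii) Vishwanath and Tak (2024, Proposition 1) motivate RAHMC by the equal mixture with means $\pm b\mathbf 1_d$, on which HMC changes mode with probability exponentially small in $d$. For fixed $b$ and large $d$, case (b) gives a relaxation cost of $d\,(\log d)^{O(1)}$ evaluations. The tempering bound in Section 2.3 is quadratic in $d$.

(iii) We have not optimized the exponents, and the parameter values are not meant as practical tuning advice.

## 4. Concluding Remarks

At low temperature, RAHMC pays only a logarithmic price for crossing energy barriers. Its one exponential obstruction under (A1)–(A2) is the need to stop in a shallow well, and delaying the Metropolis test removes it. None of the proofs assumes that the deterministic dynamics is ergodic or integrable.

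The constants in Theorems 2 and 5 are not explicit, and we do not treat manifolds of minima or overdamped wells. Theorem 6 needs a common covariance and a polynomial separation of the means. Removing the separation would require control of trajectories that linger where two components overlap.

## 5. Proofs

In Sections 5.1–5.5, put $\eta=\Lambda\epsilon^2$. By (A2), $20\eta\le\gamma\epsilon\le1/5$, so
$$\eta\le0.01,\qquad\rho^2\ge0.8,\qquad1-\rho^2\ge0.9\gamma\epsilon\ge18\eta.$$
Following the gradient flow shows that, under (A1), $U$ grows at least linearly. Laplace's method then gives $\int e^{-\beta U}\asymp\beta^{-d/2}$.

### 5.1 Proof of Proposition 1

We use the familiar modified energy of the leapfrog scheme,
$$\tilde H(q,p)=\tilde U(q)+\tfrac12|p|^2,\qquad\tilde U=U-\tfrac{\epsilon^2}8|\nabla U|^2.$$
Since $|\nabla U|^2\le2\Lambda U$, we have $0.99H\le\tilde H\le H$. Since $\nabla\tilde U=(I-\frac{\epsilon^2}4\nabla^2U)\nabla U$, the critical points of $\tilde H$ are the points $(x,0)$ with $\nabla U(x)=0$. These are also the fixed points of $\Phi$.

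**Lemma 7.** *The function $\tilde H$ is nonincreasing along orbits of $\Phi$, and is constant along an orbit only if that orbit is a fixed point. Every orbit converges to a fixed point. Every component $\Omega$ of a set $\{\tilde H<u\}$ satisfies $F\Omega=\Omega$ and $\Phi\Omega\subset\Omega$.*

*Proof.* In (1), put $g=\nabla U(q)$, $g'=\nabla U(q')$, $a=\rho p=v+\epsilon g/2$ and $b=p'/\rho=v-\epsilon g'/2$. The ordinary leapfrog step from $(q,a)$ to $(q',b)$ satisfies
$$\tilde H(q',b)-\tilde H(q,a)=U(q')-U(q)-\tfrac\epsilon2\langle v,g+g'\rangle\le\tfrac\eta4|v|^2,\tag{5}$$
by the error bound for the trapezoidal rule.

The two momentum scalings remove energy at least $(1-\rho^2)(|a|^2+|b|^2)/2$. Moreover $|a+b|\ge(2-\eta/2)|v|$, so $|a|^2+|b|^2\ge1.9|v|^2$. Hence
$$\tilde H(\Phi z)\le\tilde H(z)-\tfrac12(1-\rho^2)|v|^2.$$
Orbits are thus bounded, with $v_j\to0$. By (2), $\nabla U(q_j)\to0$. The critical points are isolated, so the orbit converges. If $\tilde H$ is constant along it, then every $v_j$ vanishes and it is a fixed point.

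The fibres of $\Omega$ over $q$ are balls centred at zero, so $F\Omega=\Omega$. The minimum of $\tilde H$ on $\Omega$ is attained at a fixed point. Thus $\Phi\Omega$ is a connected subset of $\{\tilde H<u\}$ that meets $\Omega$, and so lies in $\Omega$. ∎

At a fixed point, let $e$ be a Hessian eigenvector with eigenvalue $\xi$. On the corresponding plane, $D\Phi$ acts by
$$A_\xi=\begin{pmatrix}1-\epsilon^2\xi/2&\rho\epsilon\\-\rho\epsilon\xi(1-\epsilon^2\xi/4)&\rho^2(1-\epsilon^2\xi/2)\end{pmatrix}.\tag{6}$$
Its determinant is $\rho^2$ and its trace is $2\rho(1-\epsilon^2\xi/2)\cosh(\gamma\epsilon/2)$. We note three consequences.

- If $\xi>0$, both eigenvalues lie inside the unit circle.
- If $\xi>\gamma^2/4$, they are nonreal and have modulus $\rho$, because $1/\cosh t\ge1-t^2/2$.
- If $\xi<0$, one lies in $(0,1)$ and the other exceeds one. The off-diagonal entries are nonzero, so a left eigenvector $(s,t)$ for the larger eigenvalue has $st\ne0$.

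The basins $B_i$ are therefore open, and all fixed points are hyperbolic. Let $z_*$ be a fixed point that is not a minimum. By the stable manifold theorem (Katok and Hasselblatt, 1995, Section 6.2), the points whose forward orbits stay in a small ball about $z_*$ lie on a $C^1$ submanifold tangent to the stable subspace. In particular, they lie on a $C^1$ hypersurface $\Sigma$ with normal $(se,te)$ at $z_*$. It follows, as in O'Neill and Wright (2019), that almost every point lies in some $B_i$.

Proposition 1 follows from the next lemma by taking $u$ large.

**Lemma 8.** *The minima in any component $\Omega$ of $\{\tilde H<u\}$ span a connected subgraph of the flip graph.*

*Proof.* Suppose that they split into two nonempty classes with no edge between them. Let $X,X'$ be the unions of the corresponding basins, intersected with $\Omega$. These sets are disjoint and open, and their union is dense in $\Omega$. Taking closures in $\Omega$, the set $Z=\overline X\cap\overline{X'}$ is nonempty by connectedness. It meets no basin, and $\Phi Z\subset Z$.

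The open set $FX$ misses $X'$, so it lies in $\overline X$. Similarly $FX'\subset\overline{X'}$. Hence $FZ=Z$.

Let $z_*$ minimize $\tilde H$ on $Z$. By Lemma 7, every such minimizer is a fixed point, and $z_*$ is not a minimum of $U$. Choose a small closed ball $O\subset\Omega$ about $z_*$ that contains no other fixed point.

We claim that the orbits of points of $Z$ sufficiently near $z_*$ stay in $O$. Otherwise, take points of $Z$ tending to $z_*$ whose orbits leave $O$. Their first iterates outside $O$ accumulate at a point of $Z\cap\Phi(O)$ other than $z_*$. This point also minimizes $\tilde H$ on $Z$. It is therefore fixed, and so lies in $O$, which is a contradiction.

Near $z_*$ we thus have $Z\subset\Sigma$, and by symmetry $Z\subset\Sigma\cap F\Sigma$. The normals $(se,te)$ and $(se,-te)$ are independent, so $\Sigma\cap F\Sigma$ is locally a submanifold of codimension two. Its complement in a suitable neighbourhood of $z_*$ is connected. But $\overline X$ and $\overline{X'}$ partition this complement into two nonempty relatively closed sets, which is impossible. ∎

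### 5.2 Proof of Theorem 2

We first record the exact rate of attraction, and then analyse the short trajectories.

**Lemma 9.** *For compact $Y\subset B_i$, we have $\sup_{y\in Y}|\Phi^ny-z_i|\le C_Y\rho^n$. For every $r>0$ there is $c>0$ such that, for all $n$, the bound $|z-z_i|\le c\rho^n$ implies $|\Phi^{-j}z-z_i|\le r$ for $0\le j\le n$.*

*Proof.* By (6), $D\Phi(z_i)/\rho$ is an isometry of some norm. Since $\Phi$ is $C^2$, near $z_i$ we have
$$\|\Phi^{\pm1}z-z_i\|\le\rho^{\pm1}\|z-z_i\|\,(1+C\|z-z_i\|).$$
Forward orbits from $Y$ converge geometrically, uniformly on $Y$. The product of the correction factors is therefore bounded, which proves the first claim. For the second, let $\|z-z_i\|\le c\rho^n$ with $e^{2Cc/(1-\rho)}\le2$. Induction gives $\|\Phi^{-j}z-z_i\|\le2c\rho^{n-j}$. ∎

Write $O(x,R)$ for the ball of radius $R/\sqrt\beta$ about $x$.

**Lemma 10.** *(a) Fix $R$ and a critical point $x$. For $q,q'\in O(x,R)$, there is a unique $p$ such that $\Psi_1(q,p)=(q',p')$ for some $p'$. We have $|p|+|p'|\le C/\sqrt\beta$, and the proposal density at $q'$ is at least $c\beta^{d/2}$.*

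*(b) Fix $R$ sufficiently large, and put $O_i=O(m_i,R)$ and $f_i=\operatorname{av}_{O_i}f$. Then*
$$e^{-\beta U_i}\operatorname{av}_{O_i}(f-f_i)^2\le C\mathcal E_1(f),\tag{7}$$
$$\operatorname{Var}_\pi f\le C\mathcal E_1(f)+C\sum_ie^{-\beta U_i}(f_i-f_1)^2.\tag{8}$$

*Proof.* The map $\Psi_1$ sets $a=-p/\rho$, takes two ordinary leapfrog steps from $(q,a)$ to $(q',b)$, and sets $p'=\rho b$. Let $v_1,v_2$ be the velocities of these two steps.

**Step 1: moves near a critical point.** We have
$$v_1=a-\tfrac\epsilon2\nabla U(q),\qquad q'=q+2\epsilon v_1-\epsilon^2\nabla U(q+\epsilon v_1).$$
The derivative of $q'$ in $a$ is within $\epsilon\eta$ of $2\epsilon I$. So $a\mapsto q'$ is a bi-Lipschitz diffeomorphism, uniformly in $q$. This proves (a), because $\nabla U=O(\beta^{-1/2})$ on $O(x,R)$.

These moves change $H$ by $O(1/\beta)$, so their acceptance probability is bounded below. On $O(x,R)$ we also have $\pi\asymp\beta^{d/2}e^{-\beta U(x)}$. Hence
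$$e^{-\beta U(x)}\operatorname{av}_{q,q'\in O(x,R)}(f(q)-f(q'))^2\le C_R\,\mathcal E_1(f),\tag{9}$$
which gives (7).

**Step 2: drift.** Put $G=\epsilon|\nabla U(q)|$ and suppose that $|a|\le G/100$. The Lipschitz bound on $\nabla U$ gives, in turn,
$$|v_1|\le0.51G,\quad|v_2|\le1.52G,\quad\epsilon|\nabla U(q')-\nabla U(q)|\le2.03\eta G,\quad|b|\ge1.9G.$$
Applying (5) twice yields $H(q',b)-H(q,a)\le2\eta G^2$. Therefore
$$H(\Psi_1z)-H(z)\le2\eta G^2+\tfrac12(1-\rho^2)(|a|^2-|b|^2)\le0.$$
The move is accepted, and $U(q')\le U(q)+\rho^2(|a|^2-|b|^2)/2\le U(q)-G^2$.

Let $V=e^{\beta U/2}$. For arbitrary $p$, the acceptance probability is at most $e^{-\beta(H(\Psi_1z)-H(z))/2}$. Its product with $V(q')/V(q)$ is thus at most $e^{\beta|p|^2/4}$. With $\zeta$ a standard Gaussian vector, we obtain $K_1V/V\le1+2^{d/2}$ everywhere, and
$$\frac{K_1V}{V}(q)\le e^{-\beta G^2/2}+\mathbb E\Big[(1+e^{|\zeta|^2/4})\mathbf 1\{|\zeta|>\rho\sqrt\beta\,G/100\}\Big].$$
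For large $R$, (A1) makes this at most $1/2$ outside the balls $O(x,R)$ about the critical points.

We pass from drift to a functional inequality as in Bakry et al. (2008). Integrate
$$2f(q)f(q')\le f(q)^2\frac{V(q')}{V(q)}+f(q')^2\frac{V(q)}{V(q')}$$
against the symmetric measure $\pi(dq)K_1(q,dq')$. This gives $\int f^2(1-K_1V/V)\,d\pi\le\mathcal E_1(f)$, and so
$$\tfrac12\int f^2d\pi\le\mathcal E_1(f)+(1+2^{d/2})\sum_{x\text{ critical}}\int_{O(x,R)}f^2d\pi.\tag{10}$$

**Step 3: saddles.** Suppose that $x$ is not a minimum, and let $e$ be a unit Hessian eigenvector with negative eigenvalue. Put $O=O(x,R)$ and $O'=O+te/\sqrt\beta$. Given $\delta>0$, Taylor expansion shows that $\sup_O\pi\le\delta\inf_{O'}\pi$ for a large fixed $t$ and all large $\beta$. By (9) with radius $R+t$,
$$\int_Of^2d\pi\le C_t\mathcal E_1(f)+2\pi(O)\operatorname{av}_{O'}f^2\le C_t\mathcal E_1(f)+2\delta\int f^2d\pi.$$
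For small $\delta$, the last term is absorbed into the left side of (10). Only the minima then remain in the sum. Applying the result to $f-f_1$ and using (7) proves (8). ∎

**Lower bound.** Take $n=n_\beta$, so that $\rho^{2n}\asymp1/\beta$. For each edge $\{i,j\}$, fix a closed ball $Y\subset B_i\cap FB_j$. By Lemma 9, we can enlarge $R$ so that
$$|\Phi^ny-z_i|<R/\sqrt\beta,\qquad|\Phi^nFy-z_j|<R/\sqrt\beta\qquad(y\in Y).\tag{11}$$
Put $U_{ij}=\max\{U_i,U_j\}$. The density $\mu$ is at least $c\beta^de^{-\beta U_{ij}}$ at both points, so (3) gives
$$e^{-\beta U_{ij}}\int_Y\big(f(\Phi^ny)-f(\Phi^nFy)\big)^2dy\le C\mathcal E_n(f).$$
By (P2) and (11),
$$\int_Y(f(\Phi^ny)-f_i)^2dy\le C\beta^d\int_{\Phi^nY}(f-f_i)^2dz\le C\operatorname{av}_{O_i}(f-f_i)^2.$$
The same holds with $Fy$ and $j$. The volume of $Y$ does not depend on $\beta$, so (7) yields
$$(f_i-f_j)^2\le Ce^{\beta U_{ij}}\big(\mathcal E_1(f)+\mathcal E_n(f)\big).$$
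Summing along an optimal path gives $(f_i-f_1)^2\le Ce^{\beta u_i}(\mathcal E_1(f)+\mathcal E_n(f))$. The lower bound now follows from (8).

**Upper bound.** We may assume that $h>0$. Choose $i$ with $u:=u_i=U_i+h$. Let $S$ be the component of $i$ in the subgraph on $\{j:U_j<u\}$, so that $1\notin S$. Let $\Gamma$ be the union of the components of $\{\tilde U<u\}$ that contain a minimum from $S$. By Lemma 8, every minimum in $\Gamma$ belongs to $S$. Thus $\Gamma$ contains a neighbourhood of $m_i$ and misses a neighbourhood of $m_1$, and
$$\operatorname{Var}_\pi\mathbf 1_\Gamma\ge ce^{-\beta U_i}.$$

For almost every $y$, there are $j,l$ with $y\in B_j$ and $Fy\in B_l$. These indices are equal or adjacent. Suppose that $H<u$ at both $\Phi^ny$ and $\Phi^nFy$. By Lemma 7, these two points lie in the same components of $\{\tilde H<u\}$ as $z_j$ and $z_l$, respectively. Then $U_j,U_l<u$, so both or neither of $j,l$ lie in $S$. Hence $\mathbf 1_\Gamma$ agrees at the two points. By (3), for every $n$,
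$$\mathcal E_n(\mathbf 1_\Gamma)\le\mu(H\ge u)\le C\beta^de^{-(\beta-1)u}\int e^{-H}dz\le C\beta^de^{-\beta u}.$$
Dividing by the variance completes the proof. ∎

### 5.3 Proof of Proposition 3

Let $\Omega$ be a sublevel component of $\tilde H$ about $z_2$, and let $\Gamma$ be its set of positions. Take $\Omega$ so small that $U-U_2\ge c|q-m_2|^2$ on $\Gamma$ and $m_1\notin\overline\Gamma$.

If $|z-z_2|\le c\rho^n$ and $j\le n$, then $\Phi^{-j}z\in\Omega$ by Lemma 9. Lemma 7 then gives $\Psi_jz\in\Omega$. A Gaussian tail bound yields
$$\mathcal E_j(\mathbf 1_\Gamma)\le\mu\big(q\in\Gamma,\ |z-z_2|>c\rho^n\big)\le C\pi(\Gamma)\exp(-c\beta\rho^{2n}).$$
Since $\operatorname{Var}_\pi\mathbf 1_\Gamma\ge c\,\pi(\Gamma)$, the result follows. ∎

### 5.4 Proof of Proposition 4

Fix a smooth $U$ on $[0,\infty)$ whose critical points are $0,1,2,3,4$, all nondegenerate, with values $1,2,0,3,0$. Require that $U=1+q^2/2$ near zero and that $U'=1$ for large $q$. Extend it to $q\le0$ by
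$$U'(q)=\kappa\tanh(q/\kappa),\qquad\kappa=\gamma/100.$$
Then (A1)–(A2) hold for small $\gamma$ and $\epsilon$. The minima are $m_1=2$, $m_2=4$ and $m_3=0$.

**Step 1.** *An orbit converges to $z_3$ if it starts with $q\le0$ and $p\le0$, or if it ever passes from $q>0$ to $q\le0$.*

Put $v_*=\epsilon\kappa/(1-\rho^2)\le1/90$. In either case, (1) and (2) give a time at which $q_j\le0$ and $v_j\le v_*$. By (2), the bound $v_j\le v_*$ persists as long as $q_j\le0$. If the position never becomes positive, the limit is $z_3$. Otherwise, at the next positive position we have $q\le\epsilon v_*$ and $|p|\le2v_*$. This point lies in the component of $\{\tilde H<2\}$ whose only fixed point is $z_3$.

**Step 2.** *No point with $q>0$ and $\tilde H\ge3$ lies in $B_1$.*

By Step 1, the orbit of such a point would stay in $q>0$. Consider its first iterate with $\tilde H\le2.6$. The preceding step changes $\tilde H$ by $O(\epsilon)$, and the iterate lies in the component of $\{\tilde H<3\}$ containing $z_1$. For small $\epsilon$, it therefore belongs to the compact set
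$$\{0\le q\le3,\ 2.5\le H\le2.7\}.$$
The orbit never visits $q\le0$, so we may replace $U$ there by $1+q^2/2$, which does not depend on $\gamma$. Every frictionless trajectory from this compact set reaches $q=-1$ within a bounded time. As $(\gamma,\epsilon)\to0$, the orbits of $\Phi$ converge to these trajectories, uniformly on bounded time intervals. For small $\gamma$ and $\epsilon$, the orbit must therefore leave $q>0$, which is a contradiction.

**Step 3.** Suppose that $y\in B_1\cap FB_2$. The points $z_1,z_2$ lie in different components of $\{\tilde H<3\}$, so $\tilde H(y)\ge3$ by Lemma 7. By Step 2, the position of $y$ is nonpositive. By Step 1, one of $y,Fy$ then lies in $B_3$, which is impossible. By Proposition 1, the flip graph is the path $1-3-2$, and $h=U_3-U_2=1$. ∎

### 5.5 Proof of Theorem 5

For fixed lengths $(n_1,\dots,n_J)$, the map
$$(q_0,p_1,\dots,p_J)\mapsto(q_J,p_J',\dots,p_1')$$
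preserves volume and changes $U(q_0)+\sum_j|p_j|^2/2$ by $\Delta$. Its inverse is the corresponding map for the reversed sequence of lengths, which is equally likely. This proves reversibility. The mean cost follows from $\mathbb EJ=2$. The event $\{J=1,\ n_1=1\}$ gives $\mathcal E_{K^{\rm del}}\ge\mathcal E_1/4$.

Let $\{i,j\}$ be an edge, with $Y$ as in (11), and start anywhere in $O_i$. By Lemma 10(a), a short trajectory lands in $O_i$ with density at least $c\beta^{d/2}$. After the next momentum draw, the phase point has density at least $c\beta^d$ on $\Phi^{n_\beta}Y$. This set has volume at least $c\beta^{-d}$, and $\Psi_{n_\beta}$ maps it to $\Phi^{n_\beta}FY$. So, with probability at least $c$, a short trajectory followed by a long one ends in $O_j$, with all endpoint momenta of size $O(\beta^{-1/2})$.

By Proposition 1, we can repeat this along a path from any $i$ to $1$, and finish with a short trajectory. The required values of $J,n_1,\dots,n_J$ have probability at least $4^{-2k}$. The resulting proposal has density at least $c\beta^{d/2}$ on $O_1$, and
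$$\Delta=U(q_J)-U(q_0)+\tfrac12\sum_j(|p_j'|^2-|p_j|^2)\le C/\beta.$$
The heights of the intermediate wells have cancelled. Hence $K^{\rm del}(q,dq')\ge c\beta^{d/2}dq'$ on $O_i\times O_1$, and Jensen's inequality gives
$$e^{-\beta U_i}(f_i-f_1)^2\le C\mathcal E_{K^{\rm del}}(f).$$
The theorem follows from (8). ∎

### 5.6 Proof of Theorem 6

In this section all constants are absolute and $M$ is large. Note that $k\le1/w\le M$. We assume $d\le M$ until Step 7.

The proof has three parts. Steps 1 and 2 show that the midpoint law of a trajectory dominates a tempered version of the target, outside a small set. Steps 3–5 show that, at some temperature, flipping the momentum often changes the well in which an orbit ends. Step 6 combines these facts using (3).

Let $V_i$ be the Voronoi cell of $m_i$, and let $z_i=(m_i,0)$. Put
$$\delta(q)=\min_i|q-m_i|,\qquad r(z)=\min_i|z-z_i|.$$
Let $G_{i,T}$ be the density of $\mathcal N(z_i,TI_{2d})$, and define the $F$-invariant density
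$$\nu_T=\max_iG_{i,T}=(2\pi T)^{-d}e^{-r^2/2T}.$$
It need not have total mass one, and $\nu_1\le\mu/w$. Call $y$ *$T$-typical* if $r(y)\le M\sqrt T$. The other points have $\nu_T$-mass at most $k2^de^{-M^2/4}\le e^{-M}$.

We will use the following change of variables. Let $T,T'\ge1$, and let $\Theta$ be a bijection that multiplies volume by $J=(1+O(M^{-2}))^d(T'/T)^d$. Suppose that $y$ is $T$-typical and
$$r(\Theta y)\le(1+O(M^{-2}))\sqrt{T'/T}\,r(y)+e^{-\ell/4}.$$
Then $r(\Theta y)^2/T'\le r(y)^2/T+C$, and so
$$\nu_T(y)\le CJ\,\nu_{T'}(\Theta y).\tag{12}$$

**Step 1: a contraction estimate.** Let $\Phi_0$ be the map (1) with $\nabla U(q)$ replaced by $q-m_i$ on $V_i$. It is a composition of shears and scalings, so it is a bijection satisfying (P2). We claim that, for all $y$ and $j\ge0$,
$$r(\Phi_0^jy)\le(1+C\gamma)\rho^jr(y).\tag{13}$$

Put $s=\epsilon^2(1+\rho^2)/2$, $\tau=1+\rho^2-s$ and $c_\pm=(1-\rho^2\pm s)/2$. Since $\epsilon\le\gamma/2$, both $c_\pm$ are nonnegative. Define
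$$Q(x',x)=|x'|^2-\tau\langle x',x\rangle+\rho^2|x|^2=\tfrac\tau2|x'-x|^2+c_+|x'|^2-c_-|x|^2,$$
and, along the orbit,
$$I_j=\tfrac\tau2|q_{j+1}-q_j|^2+c_+\delta(q_{j+1})^2-c_-\delta(q_j)^2.$$
Fix $j\ge1$, let $q_j\in V_i$, and put $x_l=q_l-m_i$. By (2), $x_{j+1}=\tau x_j-\rho^2x_{j-1}$. Also $|x_j|=\delta(q_j)$ and $|x_{j\pm1}|\ge\delta(q_{j\pm1})$. Therefore
$$I_j\le Q(x_{j+1},x_j)=\rho^2Q(x_j,x_{j-1})\le\rho^2I_{j-1}.$$
Finally, $\delta$ is $1$-Lipschitz, $c_+-c_-=s$ and $c_+=O(\gamma\epsilon)$. Hence $I_j=(1+O(\gamma))\epsilon^2r(\Phi_0^jy)^2$, and (13) follows.

**Step 2: passing to the true force.** Let $\mathcal L$ be the set of positions at distance less than $2$ from the boundary of their cell. A centred Gaussian density on $\mathbb R$ is at most $1/|x|$ at $x$, whatever its variance. Thus
$$\nu_T(q\in\mathcal L)\le Ck^2/\ell\qquad\text{for every }T.\tag{14}$$
Suppose that $q\in V_i$ is at distance at least $1$ from the boundary. Then $\pi_j(q)\le e^{-|m_i-m_j|}\pi_i(q)$ for $j\neq i$, and so
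$$|\nabla U(q)-(q-m_i)|\le\ell e^{-\ell}/w\le e^{-\ell/2}.$$

This gives a *shadowing property*. Apply a sequence of at most $M^{100}$ maps from $\{\Phi_0,\Phi_0^{-1},F\}$ to a point, and suppose that all the positions visited avoid $\mathcal L$. Then replacing $\Phi_0$ by $\Phi$ moves each point of the sequence by at most $e^{-\ell/4}$. Indeed, each map at most doubles the error and adds $e^{-\ell/2}$, and $\ell\ge M^{200}$.

Say that $y$ has *label* $i$ if its $\Phi$-orbit eventually stays within $\ell/4$ of $z_i$. Labels are invariant under $\Phi^{\pm1}$. Within this distance of $z_i$, the map $\Phi$ acts on $y-z_i$ by the matrix $A=A_1$ of (6), up to an error $O(e^{-\ell/2})$. By (13) for a single mean, $\|A^j\|\le(1+C\gamma)\rho^j$. Consequently every point within $\ell/8$ of $z_i$ has label $i$.

Let $j\le M^{62}$ and $T\rho^{2j}\ge1$. Call $y$ *$(T,j)$-good* if it is $T$-typical and the positions of $y,\Phi_0y,\dots,\Phi_0^jy$ avoid $\mathcal L$. Applying (12) to the powers of $\Phi_0$, and then (14), gives
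$$\nu_T(\text{not good})\le e^{-M}+C(j+1)k^2/\ell\le M^{-130}.\tag{15}$$
For good $y$, shadowing together with (12) and (13) gives
$$\nu_T(y)\le C\rho^{2dj}\nu_{T\rho^{2j}}(\Phi^jy),\qquad r(\Phi^jy)\le2M\rho^j\sqrt T.\tag{16}$$

**Step 3: flips and leapfrog steps generate a dilation.** Here we regard $A$ and $F=\operatorname{diag}(1,-1)$ as $2\times2$ matrices. Put $P=\operatorname{diag}(0,1)$ and $\kappa=2(1-\rho^2)\asymp\gamma\epsilon$. By the Cayley–Hamilton theorem,
$$W_0:=(FA)^2=\rho^2I+(1-\epsilon^2/2)(1-\rho^2)FA=I-\kappa(P+O(\epsilon)).$$
Let $j_0=\lceil M^{-8}/\epsilon\rceil$ and $\alpha=j_0\epsilon\asymp M^{-8}$. The matrix $A$ is within $O(\gamma\epsilon)$ of a rotation through $\epsilon$. So $A^{j_0}$ is within $O(\gamma\alpha)$ of a rotation through $\alpha$. Hence
$$W_\pm:=A^{\mp j_0}W_0A^{\pm j_0}=I-\kappa(P_\pm+O(\gamma)),$$
where the rotated projections satisfy
$$P_++P_-=2\sin^2\!\alpha\,I+2\cos(2\alpha)P.$$

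Take $N=\lceil1/\gamma\rceil$ and $N'=\lfloor2N\cos2\alpha\rfloor$. Since $N\kappa\asymp\epsilon$ and $\epsilon^2=O(\kappa)$,
$$W:=W_0^{-N'}(W_+W_-)^N=\sigma I+O(\kappa),\qquad1-\sigma=2N\kappa\sin^2\alpha\asymp\epsilon\alpha^2.$$
We view $W$ as a word of at most $CM^{52}$ letters from $\{A,A^{-1},F\}$. Each of its partial products is within $O(\alpha)$ of $I$ or of $F$.

If $\sigma^L\ge1/D$, then $L\le CM/(\epsilon\alpha^2)\le CM^{47}$, and $L\kappa\le CM\gamma/\alpha^2\le C\alpha$. The word $W^L$ therefore has at most $M^{100}$ letters. Each of its partial products has the form
$$\sigma^l(F^e+O(\alpha)),\qquad e\in\{0,1\},\tag{17}$$
where $l\le L$ is the number of completed copies of $W$.

**Step 4: if flips rarely change labels, then labels agree with cells.** Fix a nonempty proper subset $S\subset\{1,\dots,k\}$. Let $\chi(y)$ indicate that $y$ has a label in $S$. Let $\chi_0(y)$ indicate that its position lies in $\bigcup_{i\in S}V_i$. Put $T_n=\rho^{-2n}$ and
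$$\varphi=\max_n\nu_{T_n}(\chi\ne\chi\circ F),$$
where $n$ ranges over the lengths used by $\bar K$. Every number in $[1,D^2]$ is within a factor $e^{4\gamma}$ of one of these $T_n$. We claim that
$$\nu_T(\chi\ne\chi_0)\le CM^{-5}+CM^{100}\varphi\qquad(1\le T\le D^2).\tag{18}$$

Discard the points that are not $T$-typical. Also discard those whose position is within $2+C_1\alpha M\sqrt T$ of the boundary of its cell, where $C_1$ is a large constant. The discarded mass is at most
$$e^{-M}+Ck^2(\ell^{-1}+\alpha M)\le CM^{-5}.$$
Let $L\ge0$ be the least integer with $T\sigma^{2L}\le4$. Then $T\sigma^{2L}\ge1$, so (17) applies.

Take a remaining point $y=(q,p)$ with $q\in V_i$, and apply $W^L$ to $y-z_i$ one letter at a time. The successive positions have the form
$$m_i+\sigma^l\big(q-m_i+O(\alpha M\sqrt T)\big).$$
They lie in $V_i\setminus\mathcal L$, because that set is convex and contains $m_i$. The letters $A^{\pm1}$ thus act as $\Phi_0^{\pm1}$, and by shadowing we may replace them with $\Phi^{\pm1}$. The final point is within $3M$ of $z_i$, so it has label $i$.

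If $\chi(y)\ne\chi_0(y)$, then some letter $F$ must have changed the value of $\chi$. Fix one occurrence of $F$, and let $\Theta$ be the composition of the maps that precede it. By (17), the bound (12) applies to $\Theta$, with $T'$ equal to a level $T_n$ near $T\sigma^{2l}$. The points for which this occurrence changes $\chi$ therefore have $\nu_T$-mass at most $C\varphi$. Summing over the occurrences proves (18).

**Step 5: orbits do cross between cells.** Choose $i\in S$ and $j\notin S$. At $T=2$ we have $G_{i,T}(\chi_0=1)>3/4$ and $G_{j,T}(\chi_0=1)<1/4$. At $T=D^2$, these two laws are at total variation distance less than $1/2$. By continuity, there are $T\in[2,D^2]$ and $l\in\{i,j\}$ such that
$$G_{l,T}(\chi_0=1)\in[1/4,3/4].$$

We use the rotation argument of Kindler and O'Donnell (2012). For $y=(q,p)\sim G_{l,T}$, the process
$$q^t=m_l+(q-m_l)\cos t+p\sin t$$
is stationary, and $q^0$ is independent of $q^{\pi/2}$. So $\chi_0$ differs at these two points with probability at least $3/8$. Dividing $[0,\pi/2]$ into intervals of length $\theta=\pi/(2\lceil M^4\rceil)$ gives
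$$\mathbb P\big(\chi_0(q^\theta)\ne\chi_0(q)\big)\ge\frac{3\theta}{4\pi}.$$

Let $j_1=\lfloor\theta/\epsilon\rfloor$, and note that $T\rho^{2j_1}\ge1$. Suppose that $y$ is $(T,j_1)$-good and $|y-z_l|\le M\sqrt T$. By (13) and shadowing, both $q^\theta$ and the position of $\Phi^{j_1}y$ equal $q+\theta p+O(\theta^2M\sqrt T)$. The probability that $q^\theta$ lies within $C\theta^2M\sqrt T$ of some bisecting hyperplane is at most $Ck^2\theta^2M\le C\theta/M$. Using (15) and $G_{l,T}\le\nu_T$, we obtain
$$\nu_T\big(y\text{ good},\ \chi_0(\Phi^{j_1}y)\ne\chi_0(y)\big)\ge\theta/8.$$

Since $\chi\circ\Phi=\chi$, on this event $\chi\ne\chi_0$ at $y$ or at $\Phi^{j_1}y$. By (16) and (18), $\theta/8\le CM^{-5}+CM^{100}\varphi$. As $\theta\asymp M^{-4}$, we conclude that
$$\varphi\ge M^{-105}.$$

**Step 6: the variance bound.** Choose a length $n$ that attains $\varphi$. By (15), we lose mass at most $2M^{-130}$ by requiring both $y$ and $Fy$ to be $(T_n,n)$-good. By (16), each of $\Phi^ny$ and $\Phi^nFy$ is then within $2M$ of some $z_i$, and has the corresponding label.

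There are therefore $i\in S$, $j\notin S$ and a set $Y$ of such points with $\nu_{T_n}(Y)\ge M^{-108}$, on which $y$ has label $i$ and $Fy$ has label $j$. On $Y$, (16) reads
$$\nu_{T_n}(y)\le C\rho^{2dn}\min\{G_{i,1}(\Phi^ny),\,G_{j,1}(\Phi^nFy)\}.$$
Write $\pi_if=\int f\,d\pi_i$, and split the difference of means as
$$\pi_if-\pi_jf=\big[\pi_if-f(\Phi^ny)\big]+\big[f(\Phi^ny)-f(\Phi^nFy)\big]+\big[f(\Phi^nFy)-\pi_jf\big].$$
Square this and integrate over $Y$ against $\nu_{T_n}$. By (P2), (3) and $\nu_1\le\mu/w$,
$$M^{-108}(\pi_if-\pi_jf)^2\le C\big(\operatorname{Var}_{\pi_i}f+w^{-1}\mathcal E_n(f)+\operatorname{Var}_{\pi_j}f\big).$$

Let $\mathcal R(f)$ denote the bracket on the right of (4). Since $\mathcal E_n\le M^{62}\mathcal E_{\bar K}$, we have
$$(\pi_if-\pi_jf)^2\le CM^{171}\mathcal R(f).$$
Some pair across every cut $S$ satisfies this bound, so such pairs form a connected graph. Hence $(\pi_if-\pi_jf)^2\le CM^{173}\mathcal R(f)$ for all $i,j$. The law of total variance now gives (4) in case (a).

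**Step 7: resonance.** Write $q=(x,x^\perp)$, where $x$ lies in the affine span of the means. This span has dimension at most $k-1\le M$, so case (a) applies to the marginal of $x$. The dynamics splits, and $\Phi$ acts on $(x^\perp,p^\perp)$ by $A$.

Under (b), the eigenvalues of $A$ are $\rho e^{\pm\mathrm i\pi/n_0}$, so $A^{n_0}=-\rho^{n_0}I$. For every length used, $\Psi_n$ therefore acts on $(x^\perp,p^\perp)$ as $F$. These coordinates contribute no energy error, and $x^\perp$ does not move.

Let $\bar f(x)$ be the Gaussian average of $f$ over $x^\perp$. Jensen's inequality gives $\mathcal E_{\bar K}(\bar f)\le\mathcal E_{\bar K}(f)$. Replacing $\bar f$ by $f$ increases both $\operatorname{Var}_\pi$ and $\sum_iw_i\operatorname{Var}_{\pi_i}$ by the same amount, $\int(f-\bar f)^2d\pi$. Thus (4) for $\bar f$ implies (4) for $f$. ∎

## References

Agarwal, A., Iyer, G., Jameson, A., Son, S. and Wimmer, W. (2026). Convergence of Langevin AIS for multimodal distributions. arXiv:2604.17526.

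Andrieu, C., Lee, A., Power, S. and Wang, A. Q. (2024). Explicit convergence bounds for Metropolis Markov chains: isoperimetry, spectral gaps and profiles. *Ann. Appl. Probab.* 34.

Bakry, D., Barthe, F., Cattiaux, P. and Guillin, A. (2008). A simple proof of the Poincaré inequality for a large class of probability measures. *Electron. Commun. Probab.* 13.

Eichhorn, T., Fuwa, G., Hoelbling, C. and Varnhorst, L. (2026). Enhanced sampling techniques for lattice gauge theory. arXiv:2604.01287.

França, G., Sulam, J., Robinson, D. and Vidal, R. (2020). Conformal symplectic and relativistic optimization. *NeurIPS*.

Ge, R., Lee, H. and Risteski, A. (2018). Simulated tempering Langevin Monte Carlo II: an improved proof using soft Markov chain decomposition. arXiv:1812.00793.

Han, R., Iyer, G. and Slepčev, D. (2025). Polynomial complexity sampling from multimodal distributions using sequential Monte Carlo. arXiv:2508.02763.

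Holley, R. and Stroock, D. (1988). Simulated annealing via Sobolev inequalities. *Comm. Math. Phys.* 115.

Katok, A. and Hasselblatt, B. (1995). *Introduction to the Modern Theory of Dynamical Systems*. Cambridge University Press.

Kindler, G. and O'Donnell, R. (2012). Gaussian noise sensitivity and Fourier tails. *IEEE Conference on Computational Complexity*.

Madras, N. and Randall, D. (2002). Markov chain decomposition for convergence rate analysis. *Ann. Appl. Probab.* 12.

Mangoubi, O., Pillai, N. S. and Smith, A. (2018). Does Hamiltonian Monte Carlo mix faster than a random walk on multimodal densities? arXiv:1808.03230.

Neal, R. M. (2011). MCMC using Hamiltonian dynamics. In *Handbook of Markov Chain Monte Carlo*. CRC Press.

Nilmeier, J. P., Crooks, G. E., Minh, D. D. L. and Chodera, J. D. (2011). Nonequilibrium candidate Monte Carlo is an efficient tool for equilibrium simulation. *PNAS* 108.

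O'Neill, M. and Wright, S. J. (2019). Behavior of accelerated gradient methods near critical points of nonconvex functions. *Math. Program.* 176.

Park, J. (2021). Sampling from high-dimensional, multimodal distributions using automatically tuned, tempered Hamiltonian Monte Carlo. arXiv:2111.06871.

Pompe, E., Holmes, C. and Łatuszyński, K. (2020). A framework for adaptive MCMC targeting multimodal distributions. *Ann. Statist.* 48.

Riou-Durand, L. and Vogrinc, J. (2022). Metropolis adjusted Langevin trajectories: a robust alternative to Hamiltonian Monte Carlo. arXiv:2202.13230.

Rotskoff, G. M. and Vanden-Eijnden, E. (2019). Dynamical computation of the density of states and Bayes factors using nonequilibrium importance sampling. *Phys. Rev. Lett.* 122.

Son, S. (2026). Rapid convergence of tempering chains to multimodal Gibbs measures. arXiv:2604.04823.

Thin, A. et al. (2021). NEO: non equilibrium sampling on the orbit of a deterministic transform. *NeurIPS*.

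Tjelmeland, H. and Hegstad, B. K. (2001). Mode jumping proposals in MCMC. *Scand. J. Statist.* 28.

Vishwanath, S. and Tak, H. (2024). Repelling-attracting Hamiltonian Monte Carlo. arXiv:2403.04607.

Zhou, Q. (2025). Polynomial mixing times of simulated tempering for mixture targets by conductance decomposition. arXiv:2511.00708.
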